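# INVERSION-FREE NEWTON PROCESSES AND THE CONTRACTION OF RANDOM TREES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $f$ be a differentiable mapping between Banach spaces $X$ and $Y$. Given $x_0\in X$, $G_0\in B(Y,X)$ and $\iota\in\{0,1\}$, consider the process

$$G_{n+1}=(2-G_nf'(x_n))G_n,\qquad x_{n+1}=x_n-G_{n+\iota}f(x_n).\tag{1}$$

For $\iota=0$ it is due to Moser [12], for $\iota=1$ to Ulm [17]; see also [7]. Potra and Pták [16] found the natural rate of convergence $w(r,e)$ of Ulm's process. Their rate needs a second parameter $e$ which is not a distance, and the resulting sharp error estimates are given only by a recursion.

This note asks what these estimates count. The answer comes from parallel computation. A tree may be contracted in rounds, each of which removes some leaves and some vertices with one child. These are the operations *rake* and *compress* of Miller and Reif [11]. We show that, for analytic $f$, one step of (1) is exactly one optimal round of contraction. The two values of $\iota$ correspond to two natural definitions of a round, and $e$ is the probability that a vertex has exactly one child.

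We use this identity to find the asymptotic distribution of the least number of rounds needed by a random rooted tree. For a critical Galton–Watson tree with finite positive offspring variance, conditioned to have $N$ vertices, this number is $\log_\lambda N+O(1)$ in probability and in the mean, where

$$\lambda=2\quad(\iota=0),\qquad \lambda^3=4\lambda+4,\ \ \lambda=2.3829\ldots\quad(\iota=1).\tag{2}$$

The fluctuations have doubly exponential tails, and their asymptotic law depends on the offspring distribution through one constant only (Theorem 4.1). This covers uniform binary, plane and rooted labelled trees. Along the way we obtain explicit two-sided bounds for the Potra–Pták estimate with $e=0$, uniform up to the boundary of their convergence condition (3.4).

For Newton's own process the corresponding parameter is known to be the Horton–Strahler number [5], [14]. For random trees it is close to $\log_4N$; see [6], [9], [2], [10]. The closest predecessor of our identity is [14, §6.3], where an inversion-free iteration is lifted to classes of combinatorial structures. For tree contraction, bounds of order $\log N$ are classical [11], [1]. Exact worst-case constants for three related algorithms, two of them involving the golden ratio, were found in [15]. We know of no earlier connection between (1) and tree contraction, and of no determination of the average-case constants (2).

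Three ideas in the proofs are borrowed. The invariance of Galton–Watson trees under pruning appears in [3], the analysis of periodic fluctuations through functional equations in [13], and the estimation of a characteristic function one scale at a time in [4].

Throughout, $\iota$ is fixed, $\lambda$ is given by (2), and

$$\theta=\lambda^{-1/2},\qquad \omega=\begin{cases}(1+\sqrt5)/2,&\iota=0,\\ 2,&\iota=1,\end{cases}\qquad \beta=\frac{\log\omega}{\log\lambda}<1 .$$

## 2. CONTRACTION OF TREES

Trees are finite, rooted and ordered, and $|\tau|$ is the number of vertices of $\tau$. A vertex is a *leaf*, *unary* or *branching* according as it has no child, one child or more. Leaves and unary vertices, the root included, may be *deleted*; the child of a deleted unary vertex takes its place.

For $\iota=0$, a *round* deletes a set of pairwise nonadjacent nonbranching vertices. For $\iota=1$, a round deletes a set of pairwise nonadjacent unary vertices and then a set of leaves. Let $\rho(\tau)$ be the least number of rounds which reduce $\tau$ to the empty tree $\emptyset$. Sums over trees will not include $\emptyset$.

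The nonbranching vertices form maximal paths. Call such a path *pendant* if it ends in a leaf and *inner* otherwise. Let $M$ be the operation which shortens every inner path of $j$ vertices to $\lfloor j/2\rfloor$ vertices and every pendant path to $\lfloor (j-\iota)/2\rfloor$ vertices.

**2.1.** *The number $\rho(\tau)$ is the least $n$ for which $M^n\tau=\emptyset$.*

Proof. Write $\tau'\preceq\tau$ if $\tau'$ arises from $\tau$ by successive deletions. The operation $M$ is a round, and no round shortens any of the paths more than $M$ does. Hence $M\tau\preceq\tau''$ whenever $\tau''$ arises from $\tau$ in one round. It remains to show that $\tau'\preceq\tau$ implies $M\tau'\preceq M\tau$, and we may consider a single deletion.

The only case which is not evident is the removal of a leaf whose parent $v$ has exactly two children. Then $v$ joins a path of $i\ge0$ vertices above it to a path of $j\ge0$ vertices below it. Put $j'=j-\iota$ if the latter is pendant and $j'=j$ otherwise. The trees $M\tau'$ and $M\tau$ differ only in the length of this joined path, and

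$$\lfloor(i+1+j')/2\rfloor\le\lfloor i/2\rfloor+1+\lfloor j'/2\rfloor .\qquad∎$$

Let $\varphi(h)=\sum_{k\ge0}\varphi_k(h^k)$ be a power series, where $\varphi_k$ is a bounded symmetric $k$-linear mapping of $X^k$ into $X$. A numerical series $p(s)=\sum p_ks^k$ is a *majorant* of $\varphi$ if $p_k\ge|\varphi_k|$ for all $k$. If the root of $\tau$ carries the subtrees $\tau_1,\dots,\tau_k$, define recursively

$$\varphi[\tau]=\varphi_k(\varphi[\tau_1],\dots,\varphi[\tau_k]).$$

Clearly $|\varphi[\tau]|\le p[\tau]$. Put $r=(1+\iota\varphi_1)\varphi_0$ and

$$\varphi^+(h)=\varphi_1^2h+(1+\varphi_1)\Big(\varphi_1^{1+\iota}\varphi_0+\sum_{k\ge2}\varphi_k\big((r+h)^k\big)\Big).\tag{3}$$

**2.2.** *Suppose that $(1+\iota p_1)p_0$ is less than the radius of convergence of the majorant $p$. Then $p^+$ is a majorant of $\varphi^+$ and, for every nonempty $\tau'$,*

$$\sum_{M\tau=\emptyset}\varphi[\tau]=r,\qquad \sum_{M\tau=\tau'}\varphi[\tau]=\varphi^+[\tau'],$$

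*with absolute convergence. Moreover,*

$$h-\varphi^+(h)=(1+\varphi_1)\big(r+h-\varphi(r+h)\big).\tag{4}$$

Proof. The first assertion is clear from (3). The trees with $M\tau=\emptyset$ are the paths with at most $1+\iota$ vertices, which gives the first sum.

To recover $\tau$ from $\tau'=M\tau$, assign to each vertex of $\tau'$ one of three origins.

(a) It is a branching vertex of $\tau$. We choose its former number $k\ge2$ of children, the positions of the lost children, the short paths which hung there, and the parity of the inner path above it.

(b) It is the last vertex of a shortened pendant path. It is then a leaf of $\tau'$ and stands for a path of $2+\iota$ or $3+\iota$ vertices.

(c) It is any other vertex of a shortened path. It is then unary in $\tau'$ and stands for two unary vertices.

The choices at different vertices are independent, and every system of choices corresponds to exactly one $\tau$. At a vertex with $j$ children in $\tau'$, the three cases contribute the $j$-linear parts of

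$$(1+\varphi_1)\sum_{k\ge2}\varphi_k((r+h)^k),\qquad (1+\varphi_1)\varphi_1^{1+\iota}\varphi_0,\qquad \varphi_1^2h$$

respectively. This proves the second formula, first for $p$ and then, by absolute convergence, for $\varphi$. Finally, (4) follows from (3) and the relation $(1-\varphi_1)r=\varphi_0-\varphi_1^{1+\iota}\varphi_0$. ∎

**2.3. Theorem.** *Let $f$ be differentiable for $|x-x_0|<R$. Suppose that*

1° *the mapping $\varphi(h)=h-G_0f(x_0+h)$ is given by a power series with a majorant $p$ convergent for $|s|<R$;*

2° *the iterates $\xi_0,\dots,\xi_n$ of the process (1) for $s-p(s)$, started at the pair $(0,1)$, are less than $R$.*

*Then $\varphi^{(n)}(h)=h-G_nf(x_n+h)$ is obtained from $\varphi$ by $n$ applications of (3), and for every nonempty $\tau'$*

$$\sum_{M^n\tau=\tau'}\varphi[\tau]=\varphi^{(n)}[\tau'],\qquad x_{n+1}-x_n=\sum_{\rho(\tau)=n+1}\varphi[\tau].\tag{5}$$

Proof. The first two coefficients of $\varphi^{(n)}$ are $-G_nf(x_n)$ and $1-G_nf'(x_n)$. Hence $(1+\varphi^{(n)}_1)G_n=G_{n+1}$, and the vector $r$ belonging to $\varphi^{(n)}$ is $-G_{n+\iota}f(x_n)=x_{n+1}-x_n$. By (4), $(\varphi^{(n)})^+=\varphi^{(n+1)}$.

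The same applies to the majorant $p^{(n)}$, which converges for $|s|<R-\xi_n$. The hypothesis of 2.2 therefore holds for it as long as $\xi_{n+1}<R$. Induction, together with 2.1, gives (5). ∎

Let $p$ be the generating function of an offspring distribution with mean at most one and $p_1<1$. Let $T$ be the corresponding Galton–Watson tree, so that $\mathbf P(T=\tau)=p[\tau]$. By (5), $y_n=1-\xi_n$ is the probability that $\rho(T)>n$. Conditionally on this event, $M^nT$ is again a Galton–Watson tree, with generating function $p^{(n)}(y_ns)/y_n$. Its probability of exactly one child is $1-G_nf'(\xi_n)$, where $f(s)=s-p(s)$.

Let us recall the rate of [16, Lemma 3.1]. Given $a\ge0$, $r>0$ and $0\le e<1$, determine $x>a$ from $r=(1-e^2)(x^2-a^2)/(2x)$ and put $g=(1-e^2)/x$. Apply (1) with $\iota=1$ to the polynomial $x^2-a^2$, starting at $x_0=x$, $G_0=(1-e)/(2x)$. The iterates of the rate $w$ and its estimate function $s$ satisfy

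$$w^{(n)}(r,e)=(x_n-x_{n+1},\,1-2G_nx_n),\qquad s(w^{(n)}(r,e))=\sum_{k\ge n}(x_k-x_{k+1}).$$

The last quantity is the error bound of [16, Theorem 3.2]. The convergence condition of that theorem is $q\le1$, where $q=2rg/(1-e^2)^2$.

**2.4.** *Let $\iota=1$. Let the vertices of $T$ have $0,1,2$ children with probabilities $\frac{1-e}2,e,\frac{1-e}2$, and let $\ell(T)$ be the number of leaves. Then*

$$s(w^{(n)}(r,e))=\frac{1-e^2}{g}\;\mathbf E\big[q^{\ell(T)};\ \rho(T)>n\big].$$

Proof. We have $q=1-a^2/x^2$. The substitution $x_n=x(1-\xi_n)$ leads to the process of 2.3 for $p(\xi)=\frac{1-e}2q+e\xi+\frac{1-e}2\xi^2$. Now use (5). ∎

The next lemma gives the worst case; compare [15].

**2.5.** *If $\rho(\tau)>n$, then $|\tau|\ge\omega^n$. If a series $P$ with nonnegative coefficients satisfies $P(\xi)\le\kappa\xi$ for some $\xi>0$ and $0<\kappa\le1$, then*

$$\sum_{\rho(\tau)>n}P[\tau]\le\xi\,\kappa^{\omega^n}.$$

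Proof. Take all $p_k$ equal to a small $z>0$. By (3), the coefficients of $p^{(n)}$ are power series in $z$ with nonnegative coefficients, and those of index at least two vanish to order one. The orders $\alpha_n,\gamma_n$ of the coefficients of index $0,1$ satisfy $\alpha_0=\gamma_0=1$ and

$$\alpha_{n+1}=\min(\alpha_n+(1+\iota)\gamma_n,\ 2\alpha_n+1),\qquad \gamma_{n+1}=\min(2\gamma_n,\ \alpha_n+1).$$

For $\iota=1$ this gives $\gamma_n=2^n$, and for $\iota=0$ the Fibonacci numbers $\gamma_n=1,2,3,5,\dots$. In both cases $\alpha_n=\gamma_{n+1}-1\ge\omega^n$. By (5), $\alpha_n$ is the least size of a tree with $\rho=n+1$.

For the second assertion, induction on the height of the trees shows that $\sum_\tau\kappa^{-|\tau|}P[\tau]\le\xi$. It remains to apply the first assertion. ∎

## 3. THE PROCESS NEAR A DOUBLE ROOT

From now on $p$ generates an offspring distribution with mean one and variance $0<\sigma^2<\infty$. The letters $c,C$ denote positive constants depending only on $p$ and $\iota$. Let $d$ be the greatest common divisor of $\{k:p_k>0\}$. Then $|T|\equiv1\pmod d$, and it is classical (see [8]) that

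$$\mathbf P(|T|=N)\sim\frac{d}{\sigma\sqrt{2\pi}}\,N^{-3/2},\qquad N\equiv1\pmod d.\tag{6}$$

Apply (1) to $f(x)=x-e^{-\zeta}p(x)$, with $\zeta$ complex, $x_0=0$ and $G_0=1$. Write $y_n(\zeta)=1-x_n(\zeta)$ and $r_n(\zeta)=x_{n+1}(\zeta)-x_n(\zeta)$. If $\zeta_0$ is real and $x_k(\zeta_0)<1$ for $k\le n$, Theorem 2.3 gives

$$r_n(\zeta)=\mathbf E\big[e^{-\zeta|T|};\ \rho(T)=n+1\big],\qquad \operatorname{Re}\zeta\ge\zeta_0.\tag{7}$$

Since $\rho(T)$ is finite but unbounded, $\zeta_0=0$ is admissible for all $n$, and $y_n(0)=\mathbf P(\rho(T)>n)$ decreases to zero. Note that $(y_n,G_n)$ is the process (1) for the function

$$F_\zeta(y)=e^{-\zeta}F(y)-(1-e^{-\zeta})(1-y),\qquad F(y)=p(1-y)-(1-y).$$

**3.1.** *There is a $c_*>0$ such that $y_n(0)\sim c_*\theta^n$. Moreover, $\sigma^2y_n(0)G_n(0)$ tends to $u_*=2-1/\theta$.*

Proof. We omit the argument $\zeta=0$. Expanding term by term shows that $h_0(y)=F(y)/y^2$ and $h_1(y)=F'(y)/y$ are power series in $1-y$ with nonnegative coefficients. They satisfy

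$$2h_0(0)=h_1(0)=\sigma^2,\qquad h_1(1)=1-p_1>0,\qquad h_1=2h_0+yh_0'.$$

Put $u_n=G_nF'(y_n)$. Since $1-u_n$ is a coefficient of $p^{(n)}$, we have $G_n\ge1$ and $0<u_n\le1$. The numbers $\delta_n=y_n|h_0'(y_n)|+h_1(y_{n+1})-h_1(y_n)$ tend to zero, and (1) yields

$$\frac{y_{n+1}}{y_n}=\big(1-\tfrac12u_n(2-u_n)^\iota\big)(1+O(\delta_n)),\qquad u_{n+1}=\Gamma(u_n)(1+O(\delta_n)),\tag{8}$$

where $\Gamma(u)=u(2-u)\big(1-\tfrac12u(2-u)^\iota\big)$.

The function $\Gamma$ maps $(0,1]$ into $(0,3/5)$. It is increasing and strictly concave on $[0,2/3]$, with $\Gamma(0)=0$ and $\Gamma'(0)=2$. It therefore has exactly one fixed point $u_*$ in $(0,1]$, and $0<\Gamma'(u_*)<1$.

For $v=2-u_*$ the fixed point equation reads $v^2=2$ if $\iota=0$, and $v(v^2+2)=2(v^2+1)$ if $\iota=1$. Squaring the latter gives $v^6=4v^2+4$. Thus $v=1/\theta$ in both cases.

Since $\Gamma'(0)>1$, the $u_n$ stay away from zero. Their lower and upper limits lie in $(0,2/3)$ and satisfy $\Gamma(\underline u)\le\underline u\le\overline u\le\Gamma(\overline u)$. Hence $u_n\to u_*$ and $y_{n+1}/y_n\to\theta$.

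As $|h_0'|$ is nonincreasing, we now have

$$y_n|h_0'(y_n)|\le C(y_n-y_{n+1})|h_0'(y_n)|\le C\big(h_0(y_{n+1})-h_0(y_n)\big),$$

so that $\sum\delta_n<\infty$. Because $\Gamma$ is a contraction near $u_*$, (8) gives $\sum|u_n-u_*|<\infty$. The product $\prod y_{n+1}/(\theta y_n)$ therefore converges to a positive limit. ∎

Put $b_n=2/(\sigma c_*\theta^n)^2=b_0\lambda^n$. We shall see that, on the scale $\zeta=t/b_n$, the process approaches an orbit of (1) for the polynomial $y^2-t$ which does not depend on $p$.

**3.2.** *There is a unique pair of entire functions with $U(0)=1$, $V(0)=u_*/2$ and*

$$\begin{aligned}V(\lambda t)&=\theta\,\big(2-2U(t)V(t)\big)V(t),\\ \theta U(\lambda t)&=U(t)-\big(2-2U(t)V(t)\big)^\iota\,V(t)\big(U(t)^2-t\big).\end{aligned}\tag{9}$$

*There is an $\eta>0$ such that $|x_k(t/b_n)|<1$ for $|t|\le\eta$ and all $k\le n$, and such that*

$$Z_n(t)=\Big(\frac{y_n(t/b_n)}{c_*\theta^n},\ \tfrac12\sigma^2c_*\theta^nG_n(t/b_n)\Big)\longrightarrow(U(t),V(t))$$

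*uniformly for $|t|\le\eta$.*

Proof. Put $\Phi_n(A,t)=b_nF_{t/b_n}(c_*\theta^nA)$. For large $n$ and $|A-1|\le\frac12$ we have $|1-c_*\theta^nA|<1$. Since $h_0$ is continuous on the disc $|1-y|\le1$, the functions $\Phi_n$ tend to $A^2-t$ uniformly for such $A$ and bounded $t$. The process (1) takes the form $Z_{n+1}(\lambda t)=\Theta_n(Z_n(t),t)$, where

$$\Theta_n(A,B,t)=\Big(\theta^{-1}\big(A-(2-B\,\partial_A\Phi_n)^\iota B\,\Phi_n\big),\ \theta(2-B\,\partial_A\Phi_n)B\Big).$$

By 3.1, $Z_n(0)\to Z_*=(1,u_*/2)$. Near $(Z_*,0)$ the holomorphic mappings $\Theta_n$ converge, with all their derivatives, to the polynomial mapping $\Theta$ obtained by replacing $\Phi_n$ by $A^2-t$.

Let $J$ be the derivative of $\Theta(\cdot,0)$ at its fixed point $Z_*$. In the coordinates $(A,2AB)$ it is triangular, with eigenvalues $1$ and $\Gamma'(u_*)$. Choose a norm on $\mathbb C^2$ in which $|J|<3/2$. There are then $n_0,\delta,C_0$ such that, for $n\ge n_0$, we have $|Z_n(0)-Z_*|\le\delta/2$ and

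$$|\Theta_n(Z,t)-\Theta_n(Z',0)|\le\tfrac32|Z-Z'|+C_0|t|$$

whenever $|Z-Z_*|,|Z'-Z_*|,|t|\le\delta$. We take $\delta$ so small that $|A-1|\le\frac12$ in this ball.

Choose $C_1\ge2C_0$ and $\eta\le\min(\delta,\delta/(2C_1))$ so that $|x_k(t/b_n)|<1$ for $k\le n\le n_0$ and $|t|\le\eta$, and so that

$$|Z_n(t)-Z_n(0)|\le C_1|t|,\qquad|t|\le\eta,$$

holds for $n=n_0$. This estimate passes from $n$ to $n+1$, because $(\frac32C_1+C_0)/\lambda\le C_1$. Hence all the iterates in question lie in the unit disc, and the $Z_n$ are holomorphic and uniformly bounded.

For $j\ge1$ the Taylor coefficients of $Z_n$ satisfy

$$\lambda^jZ_{n+1,j}=J_nZ_{n,j}+Q_{n,j}.$$

Here $J_n\to J$, and $Q_{n,j}$ is a polynomial in $Z_{n,1},\dots,Z_{n,j-1}$ whose coefficients converge. Since $|J|<\lambda^j$, induction on $j$ shows that each $Z_{n,j}$ converges. After halving $\eta$, the $Z_n$ therefore converge uniformly.

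The limit satisfies $Z(\lambda t)=\Theta(Z(t),t)$, which is (9), and this equation extends it to the whole plane. The solution is unique because each $\lambda^j-J$ is invertible. ∎

Put $L(t)=U(t)-\theta U(\lambda t)$. It follows from 3.2 that

$$\frac{r_n(t/b_n)}{c_*\theta^n}\to L(t)\quad\text{uniformly for }|t|\le\eta/\lambda.\tag{10}$$

The function $L$ is not constant. Otherwise $U$ would be identically one, since $\theta\lambda^j\ne1$ for all $j$. Then (9) would give $L(1)=0$, whereas $L(0)=1-\theta$.

We come to the principal estimate.

**3.3.** *There is an $\varepsilon>0$ such that, for every $n$, formula (7) holds with $\zeta_0=-\varepsilon\lambda^{-n}$, and*

$$|r_n(\zeta)|\le C\theta^n\exp\big(-c\,|\lambda^n\zeta|^\beta\big)\qquad\text{for }\ \zeta_0\le\operatorname{Re}\zeta\le1,\ \ |\operatorname{Im}\zeta|\le\pi/d.$$

Proof. If $\varepsilon\le\eta/b_1$, then 3.2 gives $x_k(\zeta_0)<1$ and $G_k(\zeta_0)\le C\theta^{-k}$ for $k\le n+1$. It also gives $|r_n(\zeta)|\le r_n(\zeta_0)\le C\theta^n$. We may therefore assume that $|\lambda^n\zeta|$ exceeds any prescribed constant. None of the constants below is affected by decreasing $\varepsilon$.

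*First step.* We show that, for some constant $\delta>0$, there is always an index $m$ with

$$1\le m<n,\qquad \lambda^m|\zeta|\le C,\qquad |r_m(\zeta)|\le(1-\delta)\,r_m(0).\tag{11}$$

By (7) and (10), the law of $|T|/b_m$ given $\rho(T)=m+1$ converges to a law with Laplace transform $L(t)/L(0)$. By (6), the $m$-th law gives an interval $I\subset(0,\infty)$ mass at most $C(\inf I)^{-3/2}(|I|+b_m^{-1})$. So the limit law has no atom in $(0,\infty)$. It is not concentrated at zero, since $L$ is not constant. Consequently $|L(t)|<L(0)$ whenever $\operatorname{Re}t\ge0$ and $t\neq0$.

By compactness and (10), there are $m_0\ge1$ and $\varepsilon',\delta>0$ such that the last inequality of (11) holds if

$$m\ge m_0,\qquad \eta\lambda^{-2}\le|b_m\zeta|\le\eta\lambda^{-1},\qquad \operatorname{Re}b_m\zeta\ge-\varepsilon'.$$

If $|\zeta|\le\eta/(\lambda b_{m_0})$, some $m$ satisfies the first two conditions. It is less than $n$ because $|\lambda^n\zeta|$ is large. The third condition then holds as soon as $\varepsilon b_0\le\varepsilon'$.

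For the remaining $\zeta$ take $m=3$; again $n>3$ because $|\lambda^n\zeta|$ is large. Fix $k_0\ge2$ with $p_{k_0}>0$, and let $k\ge0$ satisfy $p_k>0$. Consider the tree whose root has $k_0$ children: the first is the root of a complete $k_0$-ary tree of height three, the second has $k$ children, all leaves, and the others are leaves. Three applications of $M$ reduce it to one vertex. Thus $r_3$ contains terms $e^{-\zeta(N_0+k)}$ for all such $k$, with $N_0$ fixed.

It follows that $|r_3(\zeta)|<r_3(0)$ for $\zeta\ne0$, $\operatorname{Re}\zeta\ge0$, $|\operatorname{Im}\zeta|\le\pi/d$. Compactness gives (11), after a further decrease of $\varepsilon$ and $\delta$.

*Second step.* Let $p_{m,j}(\zeta)$ be the coefficients of the series $\varphi^{(m)}_\zeta$ of Theorem 2.3. By (3), they are power series in $e^{-\zeta}$ with nonnegative coefficients, and so is $p_{m+1,0}-p_{m,2}r_m^2$. By 3.1,

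$$p_{m,2}(0)=\tfrac12G_m(0)\,p''(x_m(0))\ge c\theta^{-m},\qquad r_m(0)\ge c\theta^m.$$

Together with (11) this yields

$$|p_{m+1,0}(\zeta)|\le p_{m+1,0}(\zeta_0)-p_{m,2}(\zeta_0)\big(r_m(\zeta_0)^2-|r_m(\zeta)|^2\big)\le p_{m+1,0}(\zeta_0)-c_1\theta^m .$$

Let $P$ be the series $\varphi^{(m+1)}_{\zeta_0}$ with its constant term replaced by $|p_{m+1,0}(\zeta)|$. It is a majorant of $\varphi_\zeta^{(m+1)}$. Put $\xi=y_{m+1}(\zeta_0)$, so that $0<\xi\le C\theta^m$. Since $p(1)=1$,

$$\varphi^{(m+1)}_{\zeta_0}(\xi)=\xi+G_{m+1}(\zeta_0)(e^{-\zeta_0}-1)\le\xi+C\varepsilon\theta^m .$$

For small $\varepsilon$ we obtain $P(\xi)\le\xi-\frac12c_1\theta^m\le\kappa\xi$ with a constant $\kappa<1$. By (5) and 2.5,

$$|r_n(\zeta)|\le\sum_{\rho(\tau')=n-m}P[\tau']\le C\theta^m\kappa^{\omega^{n-m-1}}\le C\theta^n\exp(-c\,\omega^{n-m}).$$

Finally, $\omega^{n-m}=\lambda^{(n-m)\beta}\ge c|\lambda^n\zeta|^\beta$ by (11). ∎

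A first consequence concerns the Potra–Pták estimate itself.

**3.4.** *Let $\iota=1$, $e=0$ and $\frac12\le q=2rg\le1$. There are absolute constants $c,C>0$ such that, for all $n$,*

$$c\,\theta^n\exp\big(-C\,2^n(1-q)^\beta\big)\le g\,s(w^{(n)}(r,0))\le C\,\theta^n\exp\big(-c\,2^n(1-q)^\beta\big).$$

*Here $\theta\approx0.648$ and $\beta\approx0.798$.*

Proof. Take $p(x)=(1+x^2)/2$ and $q=e^{-2\zeta}$, so that $\zeta$ is comparable with $1-q$. Since $\ell(T)=(|T|+1)/2$, the middle term equals $q^{1/2}\sum_{k\ge n}r_k(\zeta)$ by 2.4. The upper bound follows from 3.3.

Choose $0<\eta_1\le\eta/\lambda$ so that $L$ and $V$ are positive on $[0,\eta_1]$. Let $m\le n$ be the largest index with $b_m\zeta\le\eta_1$, and let $m=0$ if there is none. Then $2^{n-m}\le C(1+2^n\zeta^\beta)$. Moreover,

$$p_{m,0}(\zeta)\ge\tfrac12r_m(\zeta)\ge c\theta^m,\qquad p_{m,2}(\zeta)=\tfrac12e^{-\zeta}G_m(\zeta)\ge c\theta^{-m}.$$

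This follows from 3.2 for large $m$, and from positivity and continuity for the other $m$. Apply (5) with $\tau'$ the complete binary tree of height $n-m$. We get

$$r_n(\zeta)\ge p_{m,0}^{\,2^{n-m}}\,p_{m,2}^{\,2^{n-m}-1}\ge\theta^n\exp(-C2^{n-m}),$$

which proves the lower bound. ∎

## 4. THE NUMBER OF ROUNDS

For $\mu>0$ and real $x$ put

$$\Pi(\mu)=\frac{\mu^{3/2}}{\sqrt\pi}\int_{-\infty}^{\infty}L(iv)\,e^{i\mu v}\,dv,\qquad D(x)=\sum_{n\in\mathbb Z}(n-x)\,\Pi(\lambda^{x-n}).$$

Both functions are determined by (9), and so depend only on $\iota$. The proof below shows that they are well defined and continuous. Clearly $D$ has period one.

**4.1. Theorem.** *Let $T$ be a Galton–Watson tree whose offspring distribution has mean one and variance $0<\sigma^2<\infty$. Let $T_N$ be $T$ conditioned on $|T|=N$, where $N$ runs through the sizes of positive probability. Put $K=\frac12\lambda\sigma^2c_*^2$, with $c_*$ as in 3.1. Then*

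1° *for all $N$ and all $k\ge0$,*

$$\mathbf P\big(\rho(T_N)\le\log_\lambda N-k\big)\le Ce^{-c\lambda^k},\qquad \mathbf P\big(\rho(T_N)\ge\log_\lambda N+k\big)\le Ce^{-c\,\omega^{k/(1-\beta)}};$$

2° *as $N\to\infty$,*

$$\sum_{n\in\mathbb Z}\big|\mathbf P(\rho(T_N)=n)-\Pi(KN\lambda^{-n})\big|\to0;$$

3° *as $N\to\infty$,*

$$\mathbf E\,\rho(T_N)=\log_\lambda(KN)+D\big(\log_\lambda(KN)\big)+o(1).$$

Proof. Let $-\varepsilon\le u\le\lambda^n$. Since $|T|\equiv N\pmod d$, formula (7) gives

$$\mathbf P(\rho(T)=n+1,\ |T|=N)=\frac d{2\pi}\int_{-\pi/d}^{\pi/d}r_n(u\lambda^{-n}+iv)\,e^{N(u\lambda^{-n}+iv)}\,dv.\tag{12}$$

Put $\mu=N\lambda^{-n}$. Insert 3.3, divide by $\mathbf P(|T|=N)\ge cN^{-3/2}$, and use $\theta^n\lambda^{-n}=\lambda^{-3n/2}$. We obtain, with a constant $0<c_2\le1$,

$$\mathbf P(\rho(T_N)=n+1)\le C\mu^{3/2}\exp\big(u\mu-2c_2|u|^\beta\big).$$

For $\mu\ge1$ take $u=-\varepsilon$. For $\mu\le1$ take $u=(c_2/\mu)^{1/(1-\beta)}$, so that $u\mu=c_2u^\beta$. This $u$ is at most $\lambda^n$ if $N\ge\omega^n$, and otherwise the probability vanishes by 2.5. Hence

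$$\mathbf P(\rho(T_N)=n+1)\le\begin{cases}C\exp(-c\mu),&\mu\ge1,\\ C\exp\big(-c\mu^{-\beta/(1-\beta)}\big),&\mu\le1.\end{cases}\tag{13}$$

Summation over $n$ proves 1°.

By (7) and 3.3, the functions $r_n(t/b_n)/(c_*\theta^n)$ are holomorphic and uniformly bounded in the half-plane $\operatorname{Re}t>-\varepsilon b_0$. By (10) and Vitali's theorem they converge to $L$ throughout this half-plane. For $t=iv$ with $|v|\le\pi b_n/d$ they are bounded by $C\exp(-c|v|^\beta)$. In particular $L(iv)$ is integrable and $\Pi$ is continuous.

Take $u=0$ in (12). Dominated convergence gives, as $n\to\infty$ and uniformly in $N$,

$$\mathbf P(\rho(T)=n+1,\ |T|=N)=\frac{d\,c_*\theta^n}{2\pi b_n}\Big(\int_{-\infty}^\infty L(iv)\,e^{ivN/b_n}\,dv+o(1)\Big).$$

Now $c_*\theta^n=\sqrt2/(\sigma\sqrt{b_n})$ and $N/b_n=KN\lambda^{-n-1}$. Division by (6) therefore shows that

$$\mathbf P(\rho(T_N)=n+1)=\Pi(KN\lambda^{-n-1})+o(1),\tag{14}$$

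uniformly as long as $n-\log_\lambda N$ stays bounded.

Every positive number is a limit of quotients $N/b_n$ with $n\to\infty$. Hence $\Pi$ is nonnegative and obeys bounds of the form (13), and the series for $D$ converges locally uniformly. These bounds, together with (13) and (14), give

$$\sum_{n\in\mathbb Z}\big(1+|n-\log_\lambda(KN)|\big)\,\big|\mathbf P(\rho(T_N)=n)-\Pi(KN\lambda^{-n})\big|\to0 .$$

This contains 2° and 3°. ∎
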